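# SETH-Tight Bounds and Algorithms for Bipolar Argumentation with Joint Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Sceptical acceptance under preferred semantics can be decided by listing all preferred extensions. We ask when this is the best one can do in bipolar Assumption-Based Argumentation (ABA), measuring time by the number $n$ of assumptions.

Suppose that supports have one premise and attacks have at most $k$ premises. Let $\tau_r$ be the growth rate of the maximum number of maximal independent sets in hypergraphs of rank $r$. We list the preferred extensions in time $O^*((\tau_{k+1}+\varepsilon)^n)$ for every $\varepsilon>0$, and this base is optimal. For every $k\ge2$ we prove, assuming the Strong Exponential Time Hypothesis (SETH), that sceptical acceptance of a single assumption requires the same base.

For $k=1$, which covers ordinary bipolar ABA and Dung's frameworks, enumeration is not optimal. We decide sceptical acceptance in time $O^*(1.43^n)$, although there can be $3^{n/3}$ extensions. Under SETH, the base cannot be reduced below $2^{1/3}$.

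## 1 Introduction

Bipolar argumentation models debates in which claims both attack and support one another. Several of its variants are captured by bipolar ABA [7], in which every rule has a single premise.

Karamlou, Čyras and Toni [16] showed that the standard problems of bipolar ABA lie in the same complexity classes as those of abstract argumentation frameworks (AFs) [8]. They proposed solving all of these problems by enumerating extensions with a backtracking search. They left open whether rules with several premises increase the complexity.

For rules whose premises are assumptions, complexity classes register no increase: sceptical acceptance under preferred semantics remains $\Pi_2^P$-complete. Nor do they tell us whether answering one query by enumeration wastes an exponential amount of work. We therefore study the base of the exponential running time. For AFs, enumeration is known to take time $O^*(3^{n/3})$ [12]. To our knowledge, no faster algorithm for sceptical acceptance in general AFs was known, and no lower bound with an explicit base.

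We find a threshold at two premises. With single-premise supports and attacks of up to $k\ge2$ premises, enumeration is an optimal way to decide sceptical acceptance, assuming SETH. With $k=1$ it is exponentially slower than necessary. Under SETH, a second premise in either attacks or supports strictly increases the optimal base.

Section 2 fixes the definitions. Section 3 states the main theorem and proves the lower bounds, and Section 4 gives the algorithms. Sections 5 and 6 discuss earlier work and open questions.

## 2 Background

### 2.1 Argumentation

An *ABA framework* consists of a language, a set of rules $\varphi_0\leftarrow\varphi_1,\dots,\varphi_m$, a set $\mathcal A$ of *assumptions*, and a *contrary* $\overline\alpha$ for each $\alpha\in\mathcal A$. All frameworks are finite, with their rules listed explicitly, and $n=|\mathcal A|$.

For $S\subseteq\mathcal A$, let $Cl(S)$ be the set of assumptions derivable from $S$. Let $S^+$ be the set of assumptions that $S$ *attacks*, namely those whose contraries are derivable from $S$. A set $E\subseteq\mathcal A$ is:

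- *closed* if $Cl(E)=E$, and *conflict-free* if $E\cap E^+=\emptyset$;
- *admissible* if it is closed, conflict-free, and attacks a member of every closed set that attacks a member of $E$;
- *preferred* if it is a maximal admissible set;
- *set-stable* if it is closed, conflict-free, and $E^+$ meets $Cl(\{\alpha\})$ for every $\alpha\notin E$.

Except in Section 4.3, every rule body is a non-empty set of assumptions, and every head is an assumption or a contrary. We describe such a framework by pairs $(T,\beta)$ with *premises* $T\subseteq\mathcal A$ and *target* $\beta\in\mathcal A$:

- $(T,\beta)$ is a *support* if $\beta\leftarrow T$ is a rule;
- $(T,\beta)$ is an *attack* if $\overline\beta\notin\mathcal A$ and $\overline\beta\leftarrow T$ is a rule, or if $\overline\beta\in\mathcal A$ and $T=\{\overline\beta\}$.

Any lists of attacks and supports arise in this way, by taking fresh contraries. A closed set attacks $\beta$ exactly when it contains the premises of an attack on $\beta$. Hence a closed, conflict-free set $E$ is admissible if and only if

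$$E^+\cap Cl(T)\neq\emptyset\quad\text{for every attack }(T,\alpha)\text{ with }\alpha\in E.\tag{1}$$

In particular, admissibility can be tested in polynomial time. Also, the preferred extensions of a disjoint union are obtained by choosing one in each part.

Let $\mathcal B_{k,l}$ be the class of frameworks whose attacks have at most $k$ premises and whose supports have at most $l$, where $k,l\ge1$. *Bipolar ABA* is $\mathcal B_{1,1}$. Its members without supports are the AFs, whose set-stable extensions are called *stable*.

### 2.2 Elements of Exact Complexity

Our two main problems concern preferred semantics.

- **EE** (extension enumeration): list all preferred extensions.
- **SA** (sceptical acceptance): is a given sentence derivable from every preferred extension?

The notation $O^*$ hides factors polynomial in the input size. The *base* of a problem on a class is the infimum of the $c\ge1$ for which it has a deterministic $O^*(c^n)$ algorithm.

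SETH states that for every $c<2$ there is a $w$ such that satisfiability of $w$-CNFs with $N$ variables cannot be decided in time $O^*(c^N)$. We use the following standard result.

**Sparsification Lemma** [14, 3]. *For all $w$ and $\varepsilon>0$ there is a constant $\Delta$ with the following property. Given a $w$-CNF $\Phi$ on $N$ variables, one can compute in time $O^*(2^{\varepsilon N})$ at most $2^{\varepsilon N}$ CNFs whose disjunction is equivalent to $\Phi$. In each of them, every variable occurs at most $\Delta$ times and every clause is a subclause of a clause of $\Phi$.*

A hypergraph has *rank* $r$ if its edges are non-empty and have at most $r$ vertices. A set is *independent* if it contains no edge, and $\mathrm{mis}(H)$ is the number of maximal independent sets of $H$. Put

$$\tau_r=\sup\{\mathrm{mis}(H)^{1/|V(H)|}: H\text{ has rank }r\}.$$

Moon and Moser [20] proved $\tau_2=3^{1/3}\approx1.4422$. The bounds in [6] give $1.5848\le\tau_3\le1.6755$ and $\tau_r\ge\binom{2r-1}{r}^{1/(2r-1)}$, so $\tau_r\to2$. Our proofs do not need the exact value of $\tau_r$ for $r\ge3$.

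## 3 Complexity Results

**Theorem 1.**

1. *For every $k\ge1$, the base of EE on $\mathcal B_{k,1}$ is $\tau_{k+1}$.*
2. *Under SETH, for every $k\ge2$, the base of SA on $\mathcal B_{k,1}$ is also $\tau_{k+1}$.*
3. *The base of SA on $\mathcal B_{1,1}$ is at most $1.43<\tau_2$. Under SETH it is at least $2^{1/3}$, already on AFs.*
4. *Under SETH, the base of SA on $\mathcal B_{1,2}$ is at least $3^{1/3}$.*

**Table 1.** Bases of the two problems. Lower bounds marked † assume SETH. The entry for EE on AFs is known [12].

| Class | EE | SA |
|---|---|---|
| AFs and bipolar ABA | $3^{1/3}$ | between $2^{1/3}$ † and $1.43$ |
| $\mathcal B_{k,1}$ with $k\ge2$ | $\tau_{k+1}$ | $\tau_{k+1}$ † |
| $\mathcal B_{1,2}$ | at least $3^{1/3}$ | at least $3^{1/3}$ † |
| all finite ABA frameworks | $2$ | $2$ † |

The usual reductions from satisfiability spend one argument on every clause. Even after sparsification, the number of clauses per variable grows with the clause width, so these reductions give no explicit base. Ours let the maximality condition search for a falsified clause, using only $o(N)$ assumptions to address the clauses.

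### 3.1 Prerequisite Results

**Lemma 2.** *For $k\ge1$ and $1<c<\tau_{k+1}$, there is a framework in $\mathcal B_{k,1}$ without supports that has $g$ assumptions and more than $c^g$ preferred extensions, for some $g$.*

*Proof.* Take $H$ of rank $k+1$ with $\mathrm{mis}(H)>c^{|V(H)|}$. Delete every vertex that forms a singleton edge, along with its edges. This preserves $\mathrm{mis}(H)$. For every remaining edge $e$ and every $\beta\in e$, introduce the attack $(e\setminus\{\beta\},\beta)$.

The conflict-free sets are the independent sets. A maximal independent set attacks every assumption outside it, and so satisfies (1). Thus the preferred extensions are the maximal independent sets. ∎

All our reductions have a common form. Let $\Phi$ be a CNF. Let $\mathcal F_0$ be a framework with a map $X\mapsto x_X$ from its preferred extensions onto the assignments of $\Phi$. We call the assumptions of $\mathcal F_0$ *old*.

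**Definition 3.** A *checker* for $\Phi$ is a framework obtained from $\mathcal F_0$ by adding new assumptions, attacks and supports so that:

- **(C1)** Every added attack or support has a new target, and every added support has a new premise.
- **(C2)** There are new assumptions $u$ and $\mathit{goal}$ such that $u$ attacks $\mathit{goal}$, and $\mathit{goal}$ occurs in no other attack or support.
- **(C3)** Every admissible set that contains a new assumption attacks $u$.
- **(C4)** A preferred extension $X$ of $\mathcal F_0$ has a proper admissible superset in the checker if and only if $x_X$ falsifies $\Phi$.

Condition (C1) leaves unchanged both the closures of old sets and the attacks on old assumptions. By (1), a set of old assumptions is then admissible in the checker exactly when it is admissible in $\mathcal F_0$. Likewise, the old part of any admissible set is admissible. So (C1) alone implies that *every admissible superset of a preferred extension $X$ of $\mathcal F_0$ has old part exactly $X$*.

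We may assume that $\Phi$ has a clause, that no clause is empty, and that no clause mentions a variable twice.

**Lemma 4.** *Let $\mathcal C$ be a class of frameworks and let $\lambda>0$. Suppose that, for all fixed $w$ and $\Delta$, every $w$-CNF with $N$ variables, each occurring at most $\Delta$ times, has a polynomial-time computable checker in $\mathcal C$ with $\lambda N+o(N)$ assumptions. Then, under SETH, the base of SA on $\mathcal C$ is at least $2^{1/\lambda}$.*

*Proof.* If some $x_X$ satisfies $\Phi$, then by (C4) the set $X$ is preferred in the checker, and it does not derive $\mathit{goal}$.

Suppose instead that $\Phi$ is unsatisfiable, and let $E$ be preferred in the checker. If $E$ contained only old assumptions, it would be preferred in $\mathcal F_0$, contradicting (C4). So $E$ attacks $u$ by (C3). By (C2), $E\cup\{\mathit{goal}\}$ is admissible, whence $\mathit{goal}\in E$.

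Thus $\mathit{goal}$ is sceptically accepted exactly when $\Phi$ is unsatisfiable. Suppose SA has an $O^*(c^n)$ algorithm with $c^\lambda<2$, and choose $\varepsilon>0$ with $2^\varepsilon c^\lambda<2$. By sparsification, for every $w$ we can decide $w$-CNF satisfiability in time $(2^\varepsilon c^\lambda)^{N+o(N)}$. This contradicts SETH. ∎

### 3.2 Sceptical Acceptance with Two Premises

Once a second premise is allowed, any framework with many preferred extensions yields a corresponding lower bound for SA.

**Proposition 5.** *Let $\mathcal G\in\mathcal B_{k,l}$ have $g$ assumptions and $q\ge2$ preferred extensions. Under SETH, the base of SA is at least $q^{1/g}$ on both $\mathcal B_{\max(k,2),\,l}$ and $\mathcal B_{k,\,\max(l,2)}$.*

*Proof.* Let $p=\lfloor\log_2q\rfloor$. We apply Lemma 4 with $\lambda=g/p$, which gives the bound $2^{p/g}$. Replacing $\mathcal G$ by the disjoint union of many copies of itself brings this bound arbitrarily close to $q^{1/g}$.

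Fix a map from the preferred extensions of $\mathcal G$ onto $\{0,1\}^p$. Let $\mathcal F_0$ consist of $\lceil N/p\rceil$ disjoint copies of $\mathcal G$, each encoding up to $p$ variables of $\Phi$ through this map.

A clause involves at most $w$ copies. For each choice of preferred extensions in these copies that falsifies the clause, form a *pattern* $(Z,Y)$. Here $Z$ is the union of the chosen extensions, and $Y$ consists of the other assumptions of those copies. Since $q\ge2$, we have $1\le|Z|\le wg$.

Distinct preferred extensions of $\mathcal G$ are incomparable under inclusion. So, for a preferred extension $X$ of $\mathcal F_0$,

$$X\text{ makes the choices recorded in }(Z,Y)\iff Z\subseteq X\iff X\cap Y=\emptyset.$$

The assignment $x_X$ falsifies $\Phi$ exactly when this holds for some pattern.

There are $O(N)$ patterns. Arrange them, with repetitions if necessary, in a square table $(Z_{ab},Y_{ab})$ of side $O(\sqrt N)$. Both constructions below add $u$, $\mathit{goal}$, an assumption $\mathit{row}_a$ for each row, and an assumption $\mathit{col}_b$ for each column. In both, $u$ attacks itself, $\mathit{goal}$ and every row, and every column attacks $u$.

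*Two-premise attacks.* List $Z_{ab}$ as $y_{ab1},\dots,y_{abL}$ with $L=wg$, allowing repetitions. Add self-attacking assumptions $z_{bj}$ for $1\le j\le L$, and the following attacks:

- distinct rows attack each other;
- $z_{bj}$ attacks $\mathit{col}_b$;
- $\{\mathit{row}_a,y_{abj}\}$ attacks $z_{bj}$.

Conditions (C1) and (C2) are immediate. Every new assumption is self-attacking, attacks $u$, or is attacked by $u$. This gives (C3).

For (C4), let $E\supsetneq X$ be admissible. It attacks $u$, so it contains some $\mathit{col}_b$. It must then attack every $z_{bj}$. As $E$ contains at most one row, all these attacks use the same $\mathit{row}_a$. Hence $Z_{ab}\subseteq X$.

Conversely, if $Z_{ab}\subseteq X$, then $X\cup\{\mathit{row}_a,\mathit{col}_b\}$ is closed and conflict-free. It attacks $u$, the other rows and every $z_{bj}$, so it is admissible.

*Two-premise supports.* Instead add a self-attacking assumption $v$ and an assumption $z_b$ for each column, with the following attacks and supports:

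- $v$ attacks every column, and every row attacks $v$;
- $u$ attacks $z_b$, and $z_b$ and $\mathit{col}_b$ attack each other;
- $\{\mathit{row}_a,y\}$ supports $z_b$ for every $y\in Y_{ab}$.

Conditions (C1)–(C3) hold as before. An admissible $E\supsetneq X$ contains some $\mathit{col}_b$. It must attack $v$, so it contains some $\mathit{row}_a$. Since $z_b\notin E$ and $E$ is closed, $X\cap Y_{ab}=\emptyset$.

Conversely, suppose $X\cap Y_{ab}=\emptyset$. Closing $X\cup\{\mathit{row}_a,\mathit{col}_b\}$ adds only assumptions $z_{b'}$ with $b'\ne b$, so the closure is conflict-free. It attacks $u$, $v$, $z_b$, and $\mathit{col}_{b'}$ for each added $z_{b'}$. It is therefore admissible.

Both checkers have $gN/p+O(\sqrt N)$ assumptions. ∎

### 3.3 Sceptical Acceptance with One Premise

In an AF, no single rule can combine the choice of a row with the value of a variable. We achieve the same effect with one extra assumption per variable.

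**Proposition 6.** *Under SETH, the base of SA on AFs is at least $2^{1/3}$.*

*Proof.* We apply Lemma 4 with $\lambda=3$. For each variable $x_i$, let $\mathcal F_0$ have two mutually attacking assumptions $t_i$ and $f_i$, standing for true and false. Its preferred extensions correspond to the assignments.

*Blocks.* Greedily colour the variables with $w\Delta$ colours so that variables sharing a clause get different colours. Cut the colour classes into $O(\log N)$ *blocks* of size at most $h=\lceil N/\log_2N\rceil$. No clause has two variables in one block.

*Rows.* A clause shares a block with fewer than $w\Delta h$ other clauses. A second greedy colouring therefore partitions the clauses into $O(N/\log N)$ *rows*, such that the clauses of a row meet pairwise disjoint sets of blocks. Consequently:

$$\text{at most one variable of each block occurs in any given row.}\tag{2}$$

*Types.* The *type* of a clause is the set of pairs $(B,\pm)$ recording the block and the sign of each of its literals. Only $O(\log^wN)$ types occur.

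The new assumptions are $u$, $v$, $\mathit{goal}$, one assumption for each row, a column $\mathit{col}_\theta$ for each type $\theta$ that occurs, $d_B$ for each block $B$, and $z_i$ for each variable $x_i$. Thus $n=3N+o(N)$. The added attacks are:

1. $u$, $v$ and every $d_B$ attack themselves.
2. $u$ attacks $\mathit{goal}$, every row and every $z_i$. Every column attacks $u$.
3. $v$ attacks every column. Every row attacks $v$.
4. $f_i$ attacks $z_i$, and $z_i$ attacks $d_B$ for the block $B$ containing $x_i$.
5. A row attacks all other rows, every $z_i$ whose variable does not occur in it, and every $\mathit{col}_\theta$ whose type does not occur in it.
6. If $(B,+)\in\theta$, then every $z_i$ with $x_i\in B$ attacks $\mathit{col}_\theta$. If $(B,-)\in\theta$, then $d_B$ attacks $\mathit{col}_\theta$.

Conditions (C1)–(C3) hold as in Proposition 5. It remains to prove (C4).

Let $E\supsetneq X$ be admissible. It attacks $u$, so it contains some $\mathit{col}_\theta$. It must then attack $v$, so it contains a row $R$, and by item 5 no other row. Since $R$ does not attack $\mathit{col}_\theta$, it has a clause $C$ of type $\theta$. Consider a literal of $C$, on a variable $x_i$ in block $B$.

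- If the literal is positive, $E$ must attack $z_i$. The only attacker of $z_i$ that can belong to $E$ is $f_i$. So $f_i\in X$.
- If the literal is negative, $E$ must attack $d_B$, so it contains some $z_j$ with $x_j\in B$. As $R$ does not attack $z_j$, property (2) gives $j=i$. So $f_i\notin X$.

Hence $x_X$ falsifies $C$.

Conversely, suppose $x_X$ falsifies a clause $C$ of type $\theta$ in row $R$. Put

$$E=X\cup\{R,\mathit{col}_\theta\}\cup\{z_i:\neg x_i\in C\}.$$

The row $R$ attacks no member of $E$. If $z_i\in E$ and $x_i\in B$, then $f_i\notin X$ and $(B,+)\notin\theta$. So $E$ is conflict-free.

The set $E$ attacks $u$, $v$, the other rows, and $f_i$ for every $z_i\in E$. Only the attackers from item 6 remain. If $(B,-)\in\theta$, then some $z_i\in E$ attacks $d_B$. If $(B,+)\in\theta$, let $x_i$ be the variable of $C$ in $B$. Then $f_i\in X$ attacks $z_i$, and by (2) the row $R$ attacks every other $z_j$ with $x_j\in B$. So $E$ is admissible. ∎

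## 4 Algorithms

### 4.1 Enumeration of Preferred Extensions

Fix $k$ and a framework in $\mathcal B_{k,1}$. Since supports have one premise, $Cl(S)=\bigcup_{\alpha\in S}Cl(\{\alpha\})$.

Call $S$ *consistent* if $Cl(S)$ is conflict-free. A conflict involves at most $k+1$ assumptions, so every minimal inconsistent set has size at most $k+1$. These sets form a hypergraph $H$, computable in polynomial time, whose independent sets are the consistent sets.

**Lemma 7.** *Every consistent set $M$ has a greatest admissible subset, $\mathrm{core}(M)$, which is computable in polynomial time.*

*Proof.* Start with $S=M$. Repeatedly delete an $\alpha\in S$ such that $Cl(\{\alpha\})\not\subseteq S$, or such that some attack $(T,\alpha)$ has $S^+\cap Cl(T)=\emptyset$. By monotonicity, no member of an admissible subset of $M$ is ever deleted. The final set is closed, is conflict-free, and satisfies (1). ∎

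The next lemma is an instance of the method of Lawler, Lenstra and Rinnooy Kan [18].

**Lemma 8.** *In a hypergraph of fixed rank $r$ and fixed maximum degree $\Delta$, the maximal independent sets containing a given independent set $E$ can be listed with polynomial delay.*

*Proof.* Removing $E$ from the vertex set and from every edge reduces to the case $E=\emptyset$. Order the vertices as $v_1,v_2,\dots$. Form a tree whose nodes at level $j$ are the maximal independent subsets of $\{v_1,\dots,v_j\}$. The parent of $S$ is the greedy extension of $S\setminus\{v_j\}$ to a node at level $j-1$.

Every node $P$ at level $j-1$ has a child, namely $P\cup\{v_j\}$ or $P$. Any other child $S$ contains $v_j$, and by maximality every vertex of $P\setminus S$ shares an edge with $v_j$. So there are at most $2^{r\Delta}+1$ candidates for the children of $P$. Depth-first search lists the leaves with polynomial delay. ∎

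Let $H$ have rank $r$, and fix $\delta>0$. Apply the Sparsification Lemma to the CNF with one negative clause for each edge of $H$. We obtain $t\le2^{\delta n}$ hypergraphs $H_1,\dots,H_t$ on $\mathcal A$, of rank $r$ and bounded degree. A set is consistent exactly when it is independent in some $H_i$.

Let $\mathrm{List}(E)$ be the sequence of pairs $(i,M)$ such that $M\supseteq E$ is a maximal independent set of $H_i$. The pairs are ordered by $i$, and then as in Lemma 8. Each successive pair can be produced in time $O^*(t)$.

Comparing the cores pairwise to find the maximal ones would square the running time. Algorithm 1 avoids this.

**Algorithm 1.** Enumeration of preferred extensions.

```
for each (i, M) in List(∅):
    E ← core(M)
    if (i, M) is the first pair of List(E):
        scan List(E), stopping at the first (j, M') with core(M') ≠ E
        if there is no such pair, output E
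```

**Proposition 9.** *Fix $k$, $r$ and $\varepsilon>0$. For frameworks in $\mathcal B_{k,1}$ whose minimal inconsistent sets have size at most $r$, EE can be solved in time $O^*((\tau_r+\varepsilon)^n)$. With $r=k+1$, this covers all of $\mathcal B_{k,1}$.*

*Proof.* *Soundness.* Suppose an admissible $E$ has a proper admissible superset $E'$. Since $E'$ is consistent, some $(j,M')\in\mathrm{List}(E)$ has $E'\subseteq M'$. Then $\mathrm{core}(M')\supseteq E'$, so $E$ is not output.

*Completeness.* If $E$ is preferred, then $\mathrm{List}(E)$ is non-empty and all its pairs have core $E$. So $E$ is output exactly once, when the outer loop reaches the first of these pairs.

*Running time.* There are at most $t\tau_r^n$ pairs in $\mathrm{List}(\emptyset)$. Each set $E$ is scanned at most once. Every pair visited in that scan, except possibly the last, has core $E$, so it is not a non-final pair of any other scan. All scans together therefore visit at most $2t\tau_r^n$ pairs. The total time is $O^*(t^2\tau_r^n)=O^*((4^\delta\tau_r)^n)$. Choose $\delta$ small enough. ∎

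### 4.2 Acceptance in Bipolar ABA

We show that a bipolar framework either has exponentially fewer than $3^{n/3}$ candidate extensions, or is close enough to a disjoint union of cliques for dynamic programming. First we remove the supports.

**Lemma 10.** *For a bipolar framework $\mathcal F$, let $\mathcal D$ be the AF on $\mathcal A$ in which $\alpha\to\beta$ exactly when $\{\alpha\}^+$ meets $Cl(\{\beta\})$ in $\mathcal F$. Then $\mathcal F$ and $\mathcal D$ have the same preferred extensions. The set-stable extensions of $\mathcal F$ are the stable extensions of $\mathcal D$.*

*Proof.* Let $E$ be closed in $\mathcal F$. It is conflict-free in $\mathcal F$ exactly when it is conflict-free in $\mathcal D$.

Suppose $E$ is admissible in $\mathcal F$ and $\alpha\to\beta\in E$. The closed set $Cl(\{\alpha\})$ attacks a member of $E$, so $E$ attacks a member of $Cl(\{\alpha\})$. Hence $\gamma\to\alpha$ for some $\gamma\in E$. Conversely, defence in $\mathcal D$ gives (1) directly. So the two notions of admissibility agree on closed sets.

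An arc to or from a member of $Cl(\{\alpha\})$ gives an arc to or from $\alpha$, respectively. Therefore, if $S$ is admissible in $\mathcal D$, so is $Cl(S)$. All preferred extensions of $\mathcal D$, including the stable ones, are thus closed in $\mathcal F$. Both claims follow. ∎

The *conflict graph* of an AF joins two distinct arguments if either attacks the other. An admissible set $E$ attacks all neighbours of its members. Put $U(E)=\mathcal A\setminus(E\cup E^+)$. The following fact is known [1].

**Lemma 11.** *An admissible set $E$ of an AF is preferred if and only if the AF induced on $U(E)$ has no non-empty admissible set.*

*Proof.* If $E'\supsetneq E$ is admissible, then $E'\setminus E\subseteq U(E)$. Its attackers in $U(E)$ are attacked by $E'$ but not by $E$, so it is admissible in the induced AF.

Conversely, let $Y$ be admissible in the induced AF. It has no neighbour in $E$, and each of its attackers lies in $E^+$ or in $U(E)$. So $E\cup Y$ is admissible. ∎

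A *cluster deletion set* of a graph $G$ is a set of vertices whose removal leaves a disjoint union of cliques. Let $\mathrm{cvd}(G)$ be the least size of such a set.

**Lemma 12.** *Suppose we are given an AF, a cluster deletion set $S$ of its conflict graph, and a set $Q$ of arguments. In time $O^*(6^{|S|})$ we can decide whether some preferred extension meets $Q$, and whether some preferred extension misses $Q$. The same holds for stable extensions.*

*Proof.* By a *clique* we mean a component of the conflict graph after removing $S$. The *profile* of an admissible set $E$ is $(I,O)=(E\cap S,\ E^+\cap S)$.

For disjoint $I,O\subseteq S$, call $v\notin S$ *eligible* if it does not attack itself, has no neighbour in $I$, and has all its attackers in $O\cup I^+\cup\{v\}^+$. Call a clique *live* if it has an eligible vertex.

Let $E$ be admissible with profile $(I,O)$. Every $v\in E\setminus S$ is eligible, because within its clique $E$ can attack only through $I\cup\{v\}$. If $E$ misses a live clique, adding an eligible vertex of that clique preserves admissibility. Call $E$ *full* if it meets every live clique. Then every preferred extension is full.

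A full set contains or attacks every vertex of each live clique. Therefore

$$U(E)=\bigl(S\setminus(I\cup O)\bigr)\ \cup\bigcup_{K\text{ not live}}(K\setminus I^+).\tag{3}$$

This set depends only on the profile. By Lemma 11, so does the question of whether a full set is preferred.

The full admissible sets with profile $(I,O)$ are exactly the sets $E$ that consist of $I$ and one eligible vertex from each live clique, and satisfy:

- (a) $I$ is conflict-free, and each attacker of a member of $I$ lies in $O\cup I^+$ or in a live clique;
- (b) $E^+\cap S=O$.

These conditions are necessary by the preceding discussion. For sufficiency, such an $E$ is conflict-free, and its chosen vertices are defended by eligibility and (b). An attacker of $I$ in a live clique is not eligible, so it is a neighbour of the chosen vertex. It is either attacked by that vertex or attacks it, and in both cases lies in $E^+$.

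Condition (a) can be checked directly. For (b), start from $I$ and process the live cliques in turn, rejecting any choice that attacks $S\setminus O$. Store which subset of $O$ has been attacked so far, and whether $Q$ has been met. In time $O^*(2^{|O|})$, this decides whether some full admissible set with the given profile meets $Q$, and whether some such set misses $Q$.

Over all profiles this takes time $O^*(4^{|S|})$. Taking $Q$ to be the set of all arguments, we can in particular decide in this time whether an AF has a non-empty admissible set.

Finally, for each realised profile, apply that test to the AF induced on (3). It has the cluster deletion set $S\setminus(I\cup O)$. The total cost is, up to a polynomial factor,

$$\sum_{I,O}4^{|S\setminus(I\cup O)|}=6^{|S|}.$$

This identifies the profiles whose full sets are preferred. They are stable exactly when (3) is empty. ∎

**Lemma 13.** *Every graph $G$ on $n$ vertices satisfies $\mathrm{mis}(G)\le f(G)$, where $f(G)=3^{n/3}\cdot0.95^{\mathrm{cvd}(G)}$.*

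*Proof.* Let $v$ have degree $d$ and closed neighbourhood $N[v]$. We have $\mathrm{cvd}(G)\le\mathrm{cvd}(G-v)+1$. Since deleting the neighbours of $v$ isolates it, also $\mathrm{cvd}(G)\le\mathrm{cvd}(G-N[v])+d$. With $y=1/(0.95\cdot3^{1/3})$ and $y_d=y^d/3^{1/3}$, this gives

$$f(G-v)\le y\,f(G),\qquad f(G-N[v])\le y_d\,f(G).$$

Here $y<0.73$, $y_1<0.51$, $y_2<0.37$, and $y_d<0.27$ for $d\ge3$.

We use induction on $n$, the empty graph being immediate. Exactly $\mathrm{mis}(G-N[v])$ maximal independent sets contain $v$, and at most $\mathrm{mis}(G-v)$ omit it. One of the following cases applies.

- *Some component is a clique on $j$ vertices.* Removing it divides $\mathrm{mis}$ by $j$ and $f$ by $3^{j/3}\ge j$.
- *Some vertex has degree $d\ge3$.* Then $\mathrm{mis}(G)\le(y+y_d)f(G)\le f(G)$.
- *Some component is a path on at least three vertices.* Every maximal independent set contains its first or its second vertex, and $y_1+y_2<1$.
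- *Some component is a cycle on at least four vertices.* Take consecutive vertices $v_1,v_2,v_3,v_4$. Every maximal independent set contains $v_2$, or $v_3$, or both $v_1$ and $v_4$. In the last case, $v_4$ still has the neighbour $v_3$ in $G-N[v_1]$. So $\mathrm{mis}(G)\le(2y_2+y_2y_1)f(G)\le f(G)$. ∎

**Proposition 14.** *For bipolar ABA under admissible, preferred and set-stable semantics, the problems of existence, non-empty existence, verification, credulous acceptance and sceptical acceptance can all be decided in time $O^*(1.43^n)$.*

*Proof.* Pass to the AF of Lemma 10, and let $G$ be its conflict graph. Deductions in bipolar ABA are chains. Hence a sentence is derivable from $E$ exactly when $E$ meets the set $Q$ of assumptions that derive it on their own.

Verification is polynomial under admissible and set-stable semantics. Under preferred semantics it reduces to non-empty existence by Lemma 11. The other problems for admissible semantics are trivial or coincide with those for preferred semantics. It therefore suffices to answer the questions of Lemma 12.

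A graph is a disjoint union of cliques exactly when it has no induced path on three vertices. By branching on such paths, search in time $O^*(3^{0.199n})$ for a cluster deletion set of size at most $0.199n$. If there is one, apply Lemma 12, noting that $6^{0.199}<1.429$.

Otherwise Lemma 13 gives

$$\mathrm{mis}(G)\le(3^{1/3}\cdot0.95^{0.199})^n<1.428^n.$$

The maximal conflict-free sets are the maximal independent sets of $G$ with the self-attacking arguments removed. There are at most $\mathrm{mis}(G)$ of them, and those containing a given conflict-free set can be listed with polynomial delay [23]. We can thus run Algorithm 1 on the AF with $t=1$ and $H_1=H$. It lists the preferred extensions, and hence the stable ones, in time $O^*(1.428^n)$. ∎

*Proof of Theorem 1.* Proposition 9 gives the upper bounds in parts 1 and 2. Disjoint copies of the frameworks of Lemma 2 give the lower bound in part 1, through the size of the output. Applying Proposition 5 to those frameworks gives the lower bound in part 2.

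Part 3 follows from Propositions 14 and 6. For part 4, apply Proposition 5 to three mutually attacking assumptions, for which $g=q=3$. ∎

The cost of a second premise does not come only from a larger number of extensions.

**Corollary 15.** *Consider the frameworks in $\mathcal B_{2,1}$ in which every two-premise attack has a self-attacking target. They have at most $3^{n/3}$ preferred extensions, as bipolar frameworks do. Under SETH, the base of SA on this class is exactly $3^{1/3}$.*

*Proof.* Their minimal inconsistent sets have size at most two, and every preferred extension is the core of a maximal consistent set. This gives the count, and Proposition 9 with $r=2$ gives the upper bound. The first checker of Proposition 5, built from three mutually attacking assumptions, belongs to the class and gives the lower bound. ∎

### 4.3 Unrestricted Frameworks

The last row of Table 1 needs only a routine computation over subsets.

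**Proposition 16.** *On arbitrary finite ABA frameworks, the base of EE is $2$. Under SETH, so is the base of SA.*

*Proof.* The lower bounds follow from Theorem 1, since $\tau_r\to2$.

For the upper bound, let $W(S)$ be the union of $B^+$ over all closed $B\subseteq S$. It is the union of the sets $W(S\setminus\{\alpha\})$ for $\alpha\in S$, together with $S^+$ if $S$ is closed. All its values can thus be computed in time $O^*(2^n)$. A closed, conflict-free $E$ is admissible exactly when $E\cap W(\mathcal A\setminus E^+)=\emptyset$. A second pass, from larger sets to smaller ones, determines which sets have a proper admissible superset. ∎

## 5 Related Work

The classical complexity of bipolar ABA was established in [16]. Lehtonen et al. [19] study frameworks whose rule bodies consist of assumptions under the name *atomic*, and show that they avoid the rise in the polynomial hierarchy seen in general ABA. Joint attacks go back to Nielsen and Parsons [21]. Lemma 10 follows the idea of replacing supports by derived attacks [5].

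The closest work is that of Gaspers and Li [12]. Building on the count of extensions in [9], they enumerate the preferred extensions of AFs in time $O^*(3^{n/3})$, and faster when few arguments lie on 2-cycles. They use greatest admissible subsets, as in Lemma 7, and remove non-maximal candidates while merging branches. Algorithm 1 uses a different maximality test, which can be combined with sparsification. Their SETH lower bound concerns a parameterised problem rather than the total number of arguments. Lower bounds in terms of treewidth appear in [11].

Addressing clauses with a few variables of an inner quantifier is an idea of Calabro, Impagliazzo and Paturi [4], also used in [13]. Lagerkvist, Maizia and Schmidt [17] transfer the resulting hardness to abduction. Our checkers realise this idea through maximality, and must also control the number of assumptions spent on each encoded bit. For several NP problems on graphs, including Independent Set, deterministic reductions from SETH giving any explicit base would imply new circuit lower bounds [2]. Proposition 6 obtains an explicit base for a graph problem one level higher.

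Lemma 13 is a stability version of the Moon–Moser theorem. Versions in terms of induced triangles are due to Kahn and Park [15] and to Palmer and Patkós [22]. Guessing labels on a deletion set, as in Lemma 12, follows the backdoor approach of [10].

## 6 Conclusions and Future Work

Assuming SETH, and with single-premise supports and attacks of at most $k$ premises, enumeration attains the optimal base for sceptical preferred acceptance exactly when $k\ge2$. That base is $\tau_{k+1}$. Under the same hypothesis, a second premise in either attacks or supports increases the complexity of bipolar ABA. This answers the question of [16] about rules with several premises at the level of running times.

Three questions remain open. For bipolar ABA and AFs, our bounds on the base of SA leave a gap between $2^{1/3}$ and $1.43$. For supports with a bounded number $l\ge2$ of premises, Proposition 5 gives a lower bound, but we have no matching algorithm. Finally, our reductions rely on maximality, so they do not decide whether credulous acceptance can beat enumeration for a fixed $k\ge2$.

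## References

1. R. Baumann, G. Brewka, M. Ulbricht. Comparing weak admissibility semantics to their Dung-style counterparts: reduct, modularization, and strong equivalence in abstract argumentation. KR 2020.
2. T. Belova, A. Golovnev, A. S. Kulikov, I. Mihajlin, D. Sharipov. Polynomial formulations as a barrier for reduction-based hardness proofs. SODA 2023.
3. C. Calabro, R. Impagliazzo, R. Paturi. A duality between clause width and clause density for SAT. CCC 2006.
4. C. Calabro, R. Impagliazzo, R. Paturi. On the exact complexity of evaluating quantified k-CNF. *Algorithmica* 65, 2013.
5. C. Cayrol, M.-C. Lagasquie-Schiex. Bipolarity in argumentation graphs: towards a better understanding. *Int. J. Approx. Reasoning* 54, 2013.
6. M. Cochefert, J.-F. Couturier, S. Gaspers, D. Kratsch. Faster algorithms to enumerate hypergraph transversals. LATIN 2016. arXiv:1510.05093.
7. K. Čyras, C. Schulz, F. Toni. Capturing bipolar argumentation in non-flat assumption-based argumentation. PRIMA 2017.
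8. P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artif. Intell.* 77, 1995.
9. P. E. Dunne, W. Dvořák, T. Linsbichler, S. Woltran. Characteristics of multiple viewpoints in abstract argumentation. *Artif. Intell.* 228, 2015.
10. W. Dvořák, S. Ordyniak, S. Szeider. Augmenting tractable fragments of abstract argumentation. *Artif. Intell.* 186, 2012.
11. J. K. Fichte, M. Hecher, A. Meier. Counting complexity for reasoning in abstract argumentation. AAAI 2019. arXiv:1811.11501.
12. S. Gaspers, R. Li. Enumeration of preferred extensions in almost oriented digraphs. MFCS 2019. arXiv:1907.01006.
13. A. Grigorjew, M. Lampis. d-QBF with few existential variables revisited. arXiv:2603.08826, 2026.
14. R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.* 63, 2001.
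15. J. Kahn, J. Park. Stability for maximal independent sets. *Electron. J. Combin.* 27, 2020.
16. A. Karamlou, K. Čyras, F. Toni. Complexity results and algorithms for bipolar argumentation. AAMAS 2019. arXiv:1903.01964.
17. V. Lagerkvist, M. Maizia, J. Schmidt. A fine-grained complexity view on propositional abduction: algorithms and lower bounds. arXiv:2505.10201, 2025.
18. E. L. Lawler, J. K. Lenstra, A. H. G. Rinnooy Kan. Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM J. Comput.* 9, 1980.
19. T. Lehtonen, A. Rapberger, F. Toni, M. Ulbricht, J. P. Wallner. Instantiations and computational aspects of non-flat assumption-based argumentation. IJCAI 2024. arXiv:2404.11431.
20. J. W. Moon, L. Moser. On cliques in graphs. *Israel J. Math.* 3, 1965.
21. S. H. Nielsen, S. Parsons. A generalization of Dung's abstract framework for argumentation: arguing with sets of attacking arguments. ArgMAS 2006.
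22. C. Palmer, B. Patkós. On the number of maximal independent sets: from Moon–Moser to Hujter–Tuza. *J. Graph Theory*, 2023.
23. S. Tsukiyama, M. Ide, H. Ariyoshi, I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM J. Comput.* 6, 1977.
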